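# Optimal Hamiltonian learning for lossy continuous variable systems at finite control strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no photons are lost, engineered dissipation allows bosonic Hamiltonians to be learned at the Heisenberg limit. We determine what is achievable when photons are lost at rate $\kappa$ and the controls have finite strength $\gamma$. Call $p=\max(|\mathbf j|,|\mathbf j'|)$ the order of the monomial $(\mathbf b^\dagger)^{\mathbf j}\mathbf b^{\mathbf j'}$. At bounded photon number, the optimal error in its coefficient after total evolution time $T$ is, up to logarithmic factors,
$$T^{-1}\big(1+\kappa^p\gamma^{1-p}\,T\big)^{2/(p+3)} .$$
On fixed hardware the error therefore decays as $T^{-(p+1)/(p+3)}$. This is a hierarchy of precision limits between the standard quantum limit and the Heisenberg limit, with exponent $3/5$ for squeezing and Kerr terms. Our protocol attains all these limits at once for low-intersection Hamiltonians, with an overhead logarithmic in the number of modes. The lower bound allows adaptive protocols with noiseless, arbitrarily fast ancillas. For every finite-dimensional probe under Markovian noise, we also determine, up to constants, how long control of a given strength can sustain Heisenberg scaling.

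## 1 Introduction

Hamiltonian learning asks for the coefficients of an unknown Hamiltonian, given access to its dynamics. Without noise, the best possible error after total evolution time $T$ is of order $1/T$, the Heisenberg limit. It has been attained for spin systems [2], for Bose–Hubbard models [3], and for general bosonic Hamiltonians of bounded degree by Möbus, Bluhm, Gefen, Tong, Werner and Rouzé [1]; see also [4]. The protocol of [1] reaches error $\epsilon$ on $m$ modes using engineered dissipation of strength $\tilde O(m^2/\epsilon)$. Its authors ask what strength is really needed, and how the protocol fares under realistic noise. With known background dissipation, the protocol of [5] reaches the standard quantum limit $T^{-1/2}$ up to logarithms.

The two questions are linked, because the control has to outpace the noise. For infinitely fast control, quantum metrology provides a dichotomy [6, 7]. A signal in the span of $I,L_a,L_a^\dagger,L_a^\dagger L_b$, where the $L_a$ are the jump operators of the noise, obeys the standard quantum limit. For any other signal, error correction restores the Heisenberg limit. This criterion has been applied to a lossy mode in [8] and to learning qubit Hamiltonians in [9].

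For finite control rates, particular schemes have been analyzed [10, 11]. The closest work is by Kwon, Fischer, Lee and Jiang [11], building on [12]. They give a sufficient condition for autonomous error correction to preserve Heisenberg scaling for a time polynomial in the correction rate. Their scheme needs no ancilla but requires the signal to commute with the noise. Restrictions on the type of control are studied in [13], and finite rates under non-Markovian noise in [14]. We know of no earlier bound on the precision of arbitrary protocols that identifies the control strength needed under Markovian noise.

We solve this problem for photon loss. At finite control strength the dichotomy is replaced by the sequence of optimal exponents
$$\frac12,\ \frac35,\ \frac23,\ \dots,\ \frac{p+1}{p+3},\ \dots$$
Thus no finite control strength restores the Heisenberg limit asymptotically. On the other hand, every coefficient other than drives, detunings and hoppings can be learned polynomially faster than the standard quantum limit, for arbitrarily long times, at one fixed strength.

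The lower bound uses the purification method of [15]. Its new ingredient is a multi-photon observable of the lost field whose time-integrated bias is of second order under every control. The protocol uses a new code, a small deformation of a coherent state in which the loss of a photon raises a flag on an ancilla. Several other ideas are borrowed. Decoupling by coloring and interpolation in coherent amplitudes come from [1, 2], and iterative cancellation of the Hamiltonian from [16]. We control the many-body dynamics with the perturbed test function method [17]. A different volume-independent adiabatic estimate, for cat codes, appears in [18].

## 2 Main results

**Setting.** We consider $m$ modes with annihilation operators $b_i$. We write $N_i=b_i^\dagger b_i$, $N_S=\sum_{i\in S}N_i$ and $\mathcal L[L]=L\cdot L^\dagger-\frac12\{L^\dagger L,\cdot\}$. A star denotes the Heisenberg picture, and $\|\cdot\|$ is the operator norm or the norm it induces on maps.

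**Definition 2.1** (Low-intersection Hamiltonian [1]). Let $\mathcal S$ be a known family of sets of at most $\mathfrak k$ modes, each meeting at most $\mathfrak d$ others. An admissible Hamiltonian has the form
$$H=\sum_{1\le|\mathbf j|+|\mathbf j'|\le d}h_{\mathbf j,\mathbf j'}(\mathbf b^\dagger)^{\mathbf j}\mathbf b^{\mathbf j'},\qquad |h_{\mathbf j,\mathbf j'}|\le1,\quad \overline{h_{\mathbf j,\mathbf j'}}=h_{\mathbf j',\mathbf j},$$
where each monomial is supported in some $S\in\mathcal S$. The *order* of $h_{\mathbf j,\mathbf j'}$ is $\max(|\mathbf j|,|\mathbf j'|)$.

We fix an integer $r\ge d$. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $d,\mathfrak k,\mathfrak d,r$. The loss rate $\kappa\ge0$ is known.

**Definition 2.2** (Protocol). A protocol is a finite sequence of experiments, each chosen using the earlier outcomes. An experiment prepares any state of the modes and a finite-dimensional ancilla, evolves it under
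$$\dot\rho=-i[H,\rho]+\kappa\sum_i\mathcal L[b_i](\rho)+\mathcal A_t(\rho)+\sum_S\mathcal C_{S,t}(\rho),\tag{1}$$
and ends with any measurement. The generators are piecewise constant in $t$.

- $\mathcal A_t$ is an arbitrary Lindbladian on the ancilla alone.
- $\mathcal C_{S,t}=-i[K,\cdot]+\sum_x\mathcal L[J_x]$ acts on the ancilla and a set $S$ of at most $\mathfrak k$ modes. Its size is $\|K(1+N_S)^{-r}\|+\|\sum_xJ_x^\dagger J_x(1+N_S)^{-r}\|$.
- The protocol has *strength* $\gamma$ if, at all times, the sizes of the controls acting on any one mode sum to at most $\gamma$.
- It has *photon scale* $\bar n\ge1$ if, for every admissible $H$ and every experiment, the integrated form of (1) has a solution with $\operatorname{tr}[\rho_te^{N_i/\bar n}]\le2$ for all $i,t$.

Such a solution is unique by Lemma A.1. The definition covers polynomial engineered dissipation as in [1], as well as measurement, feedback and error correction at finite rates. Some bound on the photon number is needed, since the signal grows with the amplitude of the probe.

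**Optimal learning under photon loss.** Put
$$\Gamma_p=\frac{\kappa^p}{\gamma^{p-1}},\qquad \epsilon_p(T)=\frac{(1+\Gamma_pT)^{2/(p+3)}}{T}.$$

**Theorem 2.3.** *There is a constant $\gamma_0$ such that the following holds for $\gamma\ge\gamma_0(1+\kappa)$ and $T\ge1$.*

*(a) For all $m$ and $\delta\in(0,\frac12)$ there is a protocol of strength $\gamma$, photon scale $O(1)$ and total evolution time $O(T\log(m/\delta))$ with the following guarantee. With probability at least $1-\delta$, simultaneously for all $p$, it estimates every coefficient of order $p$ with error $O(\epsilon_p(T))$.*

*(b) Fix any monomial of order $p$. Suppose that the system consists of the modes of this monomial, and that $H$ is known to contain only this monomial and its adjoint. Suppose a protocol of strength $\gamma$, photon scale $\bar n$ and total evolution time at most $T$ estimates the coefficient with error $\epsilon\le\frac13$ and success probability at least $\frac23$. Then*
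$$\epsilon\ge c\,n_*^{-C}\,\epsilon_p(T),\qquad n_*=\bar n\log(2+\bar n\gamma T).$$

Hence, for polylogarithmic photon scale and up to logarithmic factors, the optimal time to reach error $\epsilon$ is $\epsilon^{-1}(1+\Gamma_p/\epsilon)^{2/(p+1)}$. For $\kappa>0$ and small $\epsilon$ this gives the following picture.

| Order | Examples | Error at fixed $\gamma$ | Strength needed for $T\approx1/\epsilon$ |
|---|---|---|---|
| $1$ | $b_i,\ b_i^\dagger b_j$ | $T^{-1/2}$ | $\Gamma_1=\kappa$ does not depend on $\gamma$ |
| $2$ | $b^2,\ b^{\dagger2}b^2,\ N_iN_j$ | $T^{-3/5}$ | $\kappa^2/\epsilon$ |
| $3$ | $b^3,\ b^{\dagger3}b$ | $T^{-2/3}$ | $\kappa^{3/2}/\epsilon^{1/2}$ |
| $p\ge2$ | | $T^{-(p+1)/(p+3)}$ | $\kappa(\kappa/\epsilon)^{1/(p-1)}$ |

In particular, the strength need not grow with $m$. Its $1/\epsilon$ growth in [1], however, is unavoidable for Heisenberg-limited learning of a Kerr coefficient once there is any loss.

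**General Markovian noise.** Consider a finite-dimensional probe and an ancilla with generator
$$\mathcal A_t+\mathcal K_t,\qquad \mathcal K_t=-ih[V,\cdot]+\kappa\sum_a\mathcal L[L_a]+\mathcal C_t .\tag{2}$$
Here $V=V^\dagger\notin\mathbb CI$ and the $L_a$ act on the probe, $\mathcal A_t$ is any Lindbladian on the ancilla, and $\mathcal C_t$ is a joint Lindbladian. For a word $w=(w_1,\dots,w_l)$ let $L_w=L_{w_l}\cdots L_{w_1}$, with $L_\emptyset=I$, and define
$$\mathfrak S_p=\operatorname{span}\{L_v^\dagger L_w:\ |v|,|w|\le p\}.$$
The *order* of $V$ is the least $p$ with $V\in\mathfrak S_p$. If there is none, we put $p=\infty$ and $\Gamma_\infty=0$. The space $\mathfrak S_1$ is the Lindblad span of [6, 7].

**Theorem 2.4.** *Let $V$ have order $p$. Let $\mathcal I(T)$ be the supremum of the Fisher information about $h$, at $h=0$, over experiments of duration $T$ with $\|\mathcal C_t^*\|\le\gamma$. There are constants depending only on $V$ and the $L_a$ such that, for $\gamma\ge C\kappa$ and $\gamma T\ge C$:*

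*(a) if $p<\infty$, then $\mathcal I(T)\le CT^2(1+\Gamma_pT)^{-4/(p+3)}$;*

*(b) if $\Gamma_pT\le c$, then $\mathcal I(T)\ge cT^2$.*

So Heisenberg scaling lasts for a time of order $\gamma^{p-1}/\kappa^p$. It can last forever at finite strength if and only if $V$ lies in none of the spaces $\mathfrak S_p$.

## 3 Evolutions at finite control strength

Both lower bounds rest on one estimate.

**Proposition 3.1.** *In (2), suppose that $\|L_a\|\le1$, $\|\mathcal K_t^*\|\le\gamma$ and $0<\kappa\le\gamma$. Suppose that $V=\sum_{|v|,|w|\le p}c_{vw}L_v^\dagger L_w$ with $\overline{c_{vw}}=c_{wv}$ and $\sum|c_{vw}|\le1$. Then the Fisher information of any experiment of duration $T$ satisfies, for every $\theta\in(0,1]$,*
$$\mathcal I\le C_p\Big(\theta^4T^2+\frac{T}{\Gamma_p\theta^{p-1}}\Big),\tag{3}$$
*where $C_p$ depends only on $p$. Moreover $\mathcal I\le4T^2$, also when $\kappa=0$.*

Choose $\theta=(1+\Gamma_pT)^{-1/(p+3)}$. If $\Gamma_pT\ge1$, the second term in (3) is at most twice the first. Otherwise $\theta^4\ge\frac12$. In both cases $\mathcal I=O(\theta^4T^2)$, which after normalization proves Theorem 2.4(a).

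The idea is that a probe cannot keep a superposition of two values of $\int V\,dt$ that its environment can tell apart. The environment estimates $V$ from $p$-photon correlations in windows of length $s=\theta/\gamma$, and the shot noise of this estimate is the second term in (3). The control can bias each window by $O(\theta)$. After integration over time, the first-order bias is proportional to the window length however irregular the control is, so two window lengths suffice to cancel it. The remaining bias $O(\theta^2)$ gives the first term. Appendix A contains the proof and the deduction of Theorem 2.3(b).

## 4 Learning a Hamiltonian under photon loss

We now prove Theorem 2.3(a), deferring two dynamical estimates to Appendix B. It suffices to construct a protocol of strength $O(\gamma)$ and then rescale $\gamma$.

### 4.1 Decoupling

Color $\mathcal S$ with $O(1)$ colors so that no member of $\mathcal S$ meets two distinct sets of the same color. We treat the colors in turn. The sets of the current color are the *active blocks*, and every other mode forms an *idle block*. Two blocks are adjacent if some member of $\mathcal S$ meets both. This graph has bounded degree, and all neighbors of an active block are idle.

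For each active block $S$ choose $\alpha\in\mathbb C^S$ and a unit vector $\xi\in\mathbb C^S$ from the fixed finite lists of Lemma 4.4 below. Put $\alpha_i=0$ on idle modes. We always apply two Hamiltonian controls.

The first is $-\hat H$, where $\hat H$ is our current admissible estimate. Let $\Delta\le2$ bound the coefficients of $H-\hat H$. The second is the drive $\frac{i\kappa}2\sum_i(\alpha_ib_i^\dagger-\bar\alpha_ib_i)$, which turns $\mathcal L[b_i]$ into $\mathcal L[b_i-\alpha_i]$.

From now on we work in the frame displaced by $\alpha$. There the loss has its original form, and $H-\hat H$ becomes a normal-ordered polynomial $R$ whose local coefficients are $O(\Delta)$.

On each idle block we apply the *vacuum reset*, with jump operators
$$\sqrt{\gamma\lambda(|x|)}\,|0\rangle\langle x|,\qquad \lambda(n)=1+n^d\,\mathbf 1_{n>d}.$$
Here $x$ runs over the Fock basis of the block and $|x|$ is its photon number.

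For an active block let $|n\rangle=(\sum_i\xi_ib_i^\dagger)^n|0\rangle/\sqrt{n!}$, so that $b_i|n\rangle=\xi_i\sqrt n\,|n-1\rangle$. Let $f_S=\sum(h_{\mathbf j,\mathbf j'}-\hat h_{\mathbf j,\mathbf j'})\bar\alpha^{\mathbf j}\alpha^{\mathbf j'}$, summed over the monomials supported in $S$, and let $R_S$ be their contribution to $R$. We will measure
$$y_p(\alpha,\xi):=\langle p|R_S|0\rangle=\frac1{\sqrt{p!}}\,(\bar\xi\cdot\partial_{\bar\alpha})^pf_S .\tag{4}$$

### 4.2 The effective Hamiltonian

Fix $1\le p\le d$ and $\theta\in(0,1]$. Give each active block two ancillas: a qubit with basis $|z\rangle$, $z=\pm$, and a *flag* with levels $0,1,2$. Write $|n,f\rangle$ for $|n\rangle$ with the flag in level $f$. Define unit vectors, with positive normalization constants, by
$$\begin{aligned}e_0^z&\propto|0,0\rangle+\theta|p-1,1\rangle+z\theta^2|p,0\rangle,\\ e_k^z&\propto|p-1-k,1\rangle+z\theta\sqrt{\tfrac p{p-k}}\,|p-k,0\rangle,\qquad 1\le k\le p-1 .\end{aligned}\tag{5}$$
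Thus $e_k^z$ results from $e_0^z$ by the loss of $k$ photons. The *good states* $g^z$ are the $e_k^z$ and the $|n,2\rangle$ with $0\le n\le p-1$. For fixed $z$ they have disjoint supports among the vectors $|n,f\rangle$.

Let $U$ multiply by $-1$ all basis states with flag $0$ and at least one photon, and fix the others. Then $Ug^-=g^+$ for every good state. Put $U^+=I$ and $U^-=U$.

The *sensing control* on an active block has three parts.

1. The flag decays with jump operator $\sqrt\nu\,|2\rangle\langle1|$, where $\nu=\gamma/\theta$. This acts on the ancilla alone.
2. With $B=\nu|1\rangle\langle1|_{\rm flag}+\kappa N_S$, we apply the Hamiltonian $\sum_z|z\rangle\langle z|\otimes K^z$, where $K^z=\frac i2\sum_k\big[B,|e_k^z\rangle\langle e_k^z|\big]$.
3. We reset with jump operators $\sqrt{\gamma\lambda(|x|)}\sum_z|z\rangle\langle z|\otimes|e_0^z\rangle\langle x|U^z$, where $x$ runs over the joint Fock and flag basis.

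Each $e_k^z$ is within $O(\theta)$ of a vector with a definite flag, so $\|K^z\|=O(\nu\theta+\kappa)=O(\gamma)$. Also $\lambda(N_S)\le1+N_S^d$, which is a polynomial of degree $2d$ in the undisplaced mode operators. All controls together therefore have strength $O(\gamma)$.

Since $R_S$ does not act on the flag, $\langle g^z|R_S|g^z\rangle$ is independent of $z$ unless $g=e_0$. For $e_0$ we find the splitting
$$\langle e_0^+|R_S|e_0^+\rangle-\langle e_0^-|R_S|e_0^-\rangle=\frac{4\theta^2\operatorname{Re}y_p}{1+\theta^2+\theta^4}.\tag{6}$$
Loss dephases the qubit only if $p$ photons escape before the flag decays. We will see that this happens at rate $O(\Gamma_p\theta^{p+3})$. For $p\ge2$, this rate vanishes faster than the square of the signal (6) as $\theta\to0$.

### 4.3 Experimental setup

We use a short experiment for calibration and a long one for precision. Both run on all active blocks in parallel, with the idle blocks starting in the vacuum. Both have photon scale $O(1)$ by Lemma B.1.

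**Lemma 4.1.** *Apply the vacuum reset on every block, active or idle, and start in the vacuum. Then $O=|0\rangle\langle1|$ on an active block satisfies*
$$\langle O\rangle_{1/\gamma}=-ia\,y_1/\gamma+O(\Delta^2/\gamma^2)$$
*with a known $a\in[c,1]$.*

**Proposition 4.2.** *Apply the sensing control, starting each active block in $(|+\rangle e_0^++|-\rangle e_0^-)/\sqrt2$. For each active block there are a known operator $X=|+\rangle\langle-|\otimes x$ with $\|x\|\le1$, and a known $a\in[c,C]$, such that for all $t\ge0$*
$$\big|2\langle X\rangle_t-e^{i\omega t}\big|\le C\Big[\frac{\kappa+\Delta}\gamma+t\Big(\Gamma_p\theta^{p+3}+\frac{\Delta^2}\gamma\Big)\Big],\qquad \omega=a\theta^2\operatorname{Re}y_p .$$

The constants do not depend on $m$. The error that grows with $t$ is quadratic in $\Delta$. This is essential, because the coefficients of order one can only be cancelled to the standard quantum limit.

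### 4.4 Robust frequency estimation

We use the following known result.

**Theorem 4.3** ([1, Theorem 4.1 and its proof], following [3]). *Let $|\omega|\le\Phi$. Suppose that for any $t\ge0$ we can draw independent random variables that lie at distance less than $1/\sqrt8$ from $\cos\omega t$, respectively $\sin\omega t$, each with probability at least $2/3$. Then $\omega$ can be estimated with root-mean-square error $\eta$. The sampling times depend only on $\Phi$ and $\eta$, and sum to $O(1/\eta)$.*

The operators $X+X^\dagger$ and $i(X^\dagger-X)$ are Hermitian contractions. They define $\pm1$-valued measurements with means $2\operatorname{Re}\langle X\rangle$ and $2\operatorname{Im}\langle X\rangle$. If the error in Proposition 4.2 is at most $1/10$, then averages of $100$ shots satisfy the hypothesis of Theorem 4.3, by Chebyshev's inequality.

### 4.5 Recovering the coefficients

**Lemma 4.4.** *There is a finite list of pairs $(\alpha,\xi)$, depending only on $d,p,|S|$, such that every coefficient of $f_S$ of order at least $p$ is a fixed linear combination of the numbers $\operatorname{Re}y_p(\alpha,\xi)$.*

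*Proof.* Regard the $\operatorname{Re}y_p(\alpha,\xi)$ as functionals on the finite-dimensional space of real-valued polynomials $f$ of degree at most $d$. Choose finitely many that span them all. Suppose these vanish on $f$. Varying the phase of $\xi$ gives $(\bar\xi\cdot\partial_{\bar\alpha})^pf=0$ for all $\alpha,\xi$. By polarization, all coefficients with $|\mathbf j|\ge p$ vanish. Since $f$ is real, so do those with $|\mathbf j'|\ge p$. The claim follows by linear duality. ∎

*Proof of Theorem 2.3(a).* Let $c_1$ be a small constant and take $\gamma_0$ large.

*Calibration.* Start with $\hat H=0$ and $\Delta=1$. In one round, repeat the experiment of Lemma 4.1 $O(\gamma^2\Delta^{-2}\log(m/\delta'))$ times for each color and each pair $(\alpha,\xi)$. By Hoeffding's inequality, with probability $1-\delta'$ we obtain every $y_1$ with error $c\Delta+O(\Delta^2/\gamma)$, where $c$ is as small as we wish. Lemma 4.4 with $p=1$ then gives all coefficients of $H$ within $\Delta/2$. Projecting the estimates onto the unit disc keeps $\hat H$ admissible and does not increase the error.

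The round takes time $O(\gamma\Delta^{-2}\log(m/\delta'))$. Halve $\Delta$, and run rounds as long as $\Delta>c_1\sqrt{\gamma/T}$. Use $\delta'=2^{-l-2}\delta$ in the round that is followed by $l$ further rounds. The times sum to $O(T\log(m/\delta))$, and the failure probabilities to at most $\delta/2$.

*Precision.* Keep $\hat H$ fixed. For each $p\le d$ take $\theta=c_1(1+\Gamma_pT)^{-1/(p+3)}$. For $t\le T$ the error in Proposition 4.2 is $O(\gamma_0^{-1}+c_1^2)$, hence at most $1/10$. Theorem 4.3, with $\eta=C/T$ so that all sampling times are at most $T$, estimates $\omega$ with root-mean-square error $O(1/T)$.

Take medians over $O(\log(m/\delta))$ independent repetitions. By a union bound, all $O(m)$ frequencies are then accurate to $O(1/T)$, except with probability $\delta/2$. Lemma 4.4 gives the coefficients of order $p$ with error $O(1/(\theta^2T))=O(\epsilon_p(T))$. ∎

## 5 Outlook

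We have determined the optimal precision of bosonic Hamiltonian learning in terms of time, loss rate and control strength, up to logarithmic factors. We have not optimized the dependence on the photon scale.

The protocol is idealized. It assumes a known, uniform loss rate at zero temperature, noiseless ancillas and exact controls. These controls are time-independent within each experiment, but more elaborate than those of [1]. When $\Gamma_pT\le1$, all rates are $O(\gamma)$. At longer times the flag must decay faster than $\gamma$, although its coupling to the modes stays $O(\gamma)$. It would be useful to know the optimal precision when the ancilla's speed is limited as well.

For general noise, Theorem 2.4 locates the end of Heisenberg scaling. Which noise models other than photon loss attain the exponent $(p+1)/(p+3)$ afterwards remains open.

## A Lower bounds

### A.1 Proof of Proposition 3.1

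Constants in this subsection depend only on $p$.

**Step 1: dilation.** Purify the initial state to $\psi$. We use the standard Fock space dilation [19], with one field for each jump operator in (2). Let $W_{t,t'}$ be the isometry that adjoins the field emitted during $[t,t']$. Its $n$-particle wave function is the no-jump propagator interrupted by jump operators at the $n$ emission times. The $n$-particle probabilities decay factorially, so its range lies in the domain of every polynomial in smeared field operators.

Let $\Phi_{t,t'}$ be the Heisenberg propagator, and $\mathsf a_a(u)$ the field annihilator belonging to $\sqrt\kappa L_a$. For $t\le u\le t'$, the wave functions give
$$W_{t,t'}=W_{u,t'}W_{t,u},\quad W_{t,t'}^\dagger OW_{t,t'}=\Phi_{t,t'}(O),\quad \mathsf a_a(u)W_{t,t'}=\sqrt\kappa\,W_{u,t'}L_aW_{t,u}.\tag{7}$$
Put $\Psi=W_{0,T}\psi$ and $\iota_t(O)=W_{t,T}OW_{0,t}\psi$. Duhamel's formula gives $\partial_h\Psi=-i\Xi$ with $\Xi=\int_0^T\iota_t(V)\,dt$.

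Let $f$ be a bounded real function of the measurement outcome, and $O$ its integral against the POVM. Then $\|O\Psi\|^2\le\mathbb Ef^2$. If $G$ is a symmetric operator on the field with $\Psi$ in its domain, then $\langle O\Psi,G\Psi\rangle$ is real. Hence $\partial_h\mathbb Ef=2\operatorname{Im}\langle O\Psi,\Xi-G\Psi\rangle$. Since $\mathcal I=\sup_f(\partial_h\mathbb Ef)^2/\mathbb Ef^2$,
$$\mathcal I\le4\|\Xi-G\Psi\|^2 .\tag{8}$$
Taking $G=0$ gives $\mathcal I\le4T^2$.

Put $s=\theta/\gamma$. Then $\kappa s\le1$, and the second term in (3) equals $Ts(\kappa s)^{-p}$. So (3) already follows if $T\le4s$, and we assume $T>4s$.

**Step 2: an observable of the lost field.** Split $[t,t+s]$ into consecutive intervals $I_1,\dots,I_p$ of equal length. Set
$$A_a^{(l)}=\frac p{s\sqrt\kappa}\int_{I_l}\mathsf a_a(u)\,du,\qquad A_w=\prod_{l\le|w|}A^{(l)}_{w_l},\qquad G_{t,s}=\sum_{v,w}c_{vw}A_v^\dagger A_w .$$
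By (7), applying $A_a^{(l)}$ to $W$ inserts $L_a$ at a uniformly random time in $I_l$. Any product of such annihilators applied to $W$ therefore has norm at most one. Moreover $[A_a^{(l)},A_{a'}^{(l')\dagger}]=\delta_{aa'}\delta_{ll'}\,p/(\kappa s)$. Normal ordering $A_vA_v^\dagger$ involves at most $p$ contractions, so
$$\|G_{t,s}W_{t,t+s}\|\le C(\kappa s)^{-p/2}.\tag{9}$$

**Step 3: its bias.** By (7), $W_{t,t+s}^\dagger A_v^\dagger A_wW_{t,t+s}$ is the average over insertion times of
$$\Phi_{t_0,t_1}M_1\Phi_{t_1,t_2}M_2\cdots\Phi_{t_{q-1},t_q}M_q(I).\tag{10}$$
Here $t_0=t$, and $t_1<\dots<t_q$ are the $q=|v|+|w|$ insertion times in increasing order. The map $M_l$ is left multiplication by some $L_a^\dagger$ or right multiplication by some $L_a$.

The operators $O_l=M_{l+1}\cdots M_q(I)$ act on the probe alone, and $O_0=L_v^\dagger L_w$. As $\mathcal A_u^*(O_l)=0$, telescoping shows that (10) equals
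$$O_0+\sum_{l=0}^{q-1}\int_{t_l}^{t_{l+1}}\Phi_{t_0,t_1}M_1\cdots M_l\,\Phi_{t_l,u}\big(\mathcal K_u^*(O_l)\big)\,du .$$
Each $\Phi$ here differs by at most $\gamma s=\theta$ from the propagator of $\mathcal A$ alone, which commutes with every $M_l$. With total error $O(\theta^2)$, we may thus replace the integrand by $\Phi_{t,u}\big(M_1\cdots M_l\mathcal K_u^*(O_l)\big)$.

A *stage* $k$ consists of two words $v,w$ and the number of letters of each that have been inserted. The operator $X_k(u)=c_{vw}M_1\cdots M_l\mathcal K_u^*(O_l)$ depends only on the stage and the absolute time $u$. In particular, it does not depend on $t$ or $s$. It vanishes when all letters have been inserted, and $\sum_k\|X_k(u)\|\le C\gamma$.

Given the words, the probability of being in stage $k$ at time $t+u$ has the form $\pi_k(u/s)$. Extend $\pi_k$ by zero outside $[0,1]$. We have shown
$$W_{t,t+s}^\dagger G_{t,s}W_{t,t+s}=V+\sum_k\int\pi_k(u/s)\,\Phi_{t,t+u}\big(X_k(t+u)\big)\,du+O(\theta^2).\tag{11}$$
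The same holds with $2s$ in place of $s$.

**Step 4: cancellation.** We use the Richardson combination
$$G=\int_0^{T-2s}(2G_{t,s}-G_{t,2s})\,dt,\qquad \eta_k(u)=2\pi_k(u/s)-\pi_k(u/2s).$$
Note that $\int\eta_k=0$. Abbreviate $W=W_{t,t+2s}$ and define
$$Z_t=(2G_{t,s}-G_{t,2s})W-WV-\sum_k\int_0^{2s}\eta_k(u)\,W_{t+u,t+2s}X_k(t+u)W_{t,t+u}\,du .$$
By (9) and (11), $\|Z_t\|\le C(\kappa s)^{-p/2}$ and $\|W^\dagger Z_t\|\le C\theta^2$. By construction,
$$G\Psi=\int_0^{T-2s}\Big[W_{t+2s,T}Z_tW_{0,t}\psi+\iota_t(V)+\sum_k\int_0^{2s}\eta_k(u)\,\iota_{t+u}\big(X_k(t+u)\big)\,du\Big]dt .$$
The second term integrates to $\Xi+O(s)$. In the third, substitute $t'=t+u$. For $t'\in[2s,T-2s]$ the coefficient of $\iota_{t'}(X_k(t'))$ is $\int\eta_k=0$. The remaining $t'$ contribute $O(\gamma s^2)=O(s)$.

For the first term write $Z_t=WW^\dagger Z_t+Z_t^\perp$. The first summand contributes $O(\theta^2T)$. Let $\chi_t=W_{t+2s,T}Z_t^\perp W_{0,t}\psi$. If $t'\ge t+2s$, then $\chi_t$ contains the factor $W_{t',t'+2s}$ where $\chi_{t'}$ contains $Z_{t'}^\perp$. Since $W_{t',t'+2s}^\dagger Z_{t'}^\perp=0$, these two vectors are orthogonal. Hence $\|\int\chi_t\,dt\|^2\le4sT\sup_t\|Z_t\|^2$. Altogether
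$$\|G\Psi-\Xi\|\le C\big(\theta^2T+\sqrt{sT}\,(\kappa s)^{-p/2}\big),$$
and (8) gives (3). ∎

### A.2 Truncation

Let $\Lambda=1+\sum_iN_i$, and let $P$ be a finite-rank projection that is a function of the $N_i$. Consider a generator $\mathcal G=-i[K,\cdot]+\sum_x\mathcal L[J_x]$, possibly time-dependent, with $\|K\Lambda^{-r}\|+\|\sum_xJ_x^\dagger J_x\Lambda^{-r}\|\le M$. Its *truncation* $\mathcal G^P$ is the Lindbladian with Hamiltonian $PKP$ and jump operators $PJ_xP$ and $Q^{1/2}$, where $Q=\sum_xPJ_x^\dagger(I-P)J_xP$.

**Lemma A.1.** *Let $\rho_u$ solve $\dot\rho=(\mathcal A+\mathcal G)\rho$ on $[0,t]$, where $\mathcal A$ acts on the ancilla. Suppose that $\operatorname{tr}[\Lambda^{2r}\rho_u]\le E^2$ and $\operatorname{tr}[\Lambda^{2r}(I-P)\rho_u]\le\zeta^2<1$ throughout. Let $\rho^P$ evolve under $\mathcal A+\mathcal G^P$ from $P\rho_0P/\operatorname{tr}[P\rho_0]$. Then*
$$\|\rho_t-\rho^P_t\|_1\le C\zeta(1+MEt).$$
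*In particular, solutions with bounded exponential moments are unique.*

*Proof.* By Cauchy–Schwarz, $\|\Lambda^r(\rho_u-P\rho_uP)\Lambda^r\|_1\le2E\zeta$. Hence $P\rho_uP$ solves the equation with generator $\mathcal A+P\mathcal G(P\cdot P)P$, up to a source of trace norm at most $4ME\zeta$.

That generator defines a completely positive evolution that does not increase the trace. Its exact solution $\tilde\rho$ from $P\rho_0P$ thus satisfies $\|\tilde\rho_t-P\rho_tP\|_1\le4ME\zeta t$.

The generator $\mathcal A+\mathcal G^P$ is obtained by adding the completely positive map $Q^{1/2}\cdot Q^{1/2}$, so $\rho_t^P\ge\tilde\rho_t$. Therefore $\|\rho^P_t-\tilde\rho_t\|_1=1-\operatorname{tr}\tilde\rho_t\le\zeta^2+4ME\zeta t$. Finally $\|\rho_t-P\rho_tP\|_1\le2\zeta$. Uniqueness follows on letting $P\uparrow I$. ∎

### A.3 Proof of Theorem 2.3(b)

Let $V$ be the monomial if it is Hermitian, and its sum with its adjoint otherwise. The outcome distributions of the protocol for $H=0$ and $H=3\epsilon V$ have total variation distance at least $1/3$.

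Truncate each experiment of duration $t>0$ at total photon number
$$n=\big\lceil C\bar n\log\big((2+\bar n\gamma T)\,T/t\big)\big\rceil .$$
There are at most $\mathfrak k$ modes, so Lemma A.1 applies with $M=O(\gamma)$, $E=O(\bar n^r)$ and $\zeta=O(\bar n^re^{-cn/\bar n})$. The error is at most $t/(100T)$ under either hypothesis. Summing over experiments, the truncated protocol still separates the hypotheses by at least $1/4$.

Consider the truncated experiment with $H=hV$, for any $h\in[0,1]$. It has the form (2) with $L_i=b_iP/\sqrt n$, noise rate $\kappa n$ and $\|\mathcal K_t^*\|\le C\gamma n^r$. The operator $PVP/(2n^{d/2})$ satisfies the hypothesis of Proposition 3.1. With $\theta=(1+\Gamma_pT)^{-1/(p+3)}$, and treating $\Gamma_pT\ge1$ and $\Gamma_pT<1$ as in Section 3, its Fisher information is at most
$$Cn^C\,t\,\min(t,\theta^4T).$$
We claim that this is at most $Cn_*^C\theta^4Tt$. If $t\ge T/(1+\gamma T)^2$, this holds because $n\le Cn_*$. Otherwise use $n^C\sqrt{t/T}\le Cn_*^C$ and $\sqrt{t/T}\le(1+\gamma T)^{-1}\le\theta^4$.

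By the chain rule for Fisher information, the whole adaptive record has $\mathcal I(h)\le Cn_*^C\theta^4T^2$. The total variation distance is at most $\int_0^{3\epsilon}\sqrt{\mathcal I(h)}\,dh$. Hence $\epsilon\ge c\,n_*^{-C}/(\theta^2T)=c\,n_*^{-C}\epsilon_p(T)$. ∎

## B The learning protocol

In the displaced frame, both experiments of Section 4.3 have generator
$$\mathcal G=\mathcal G_0-i[R,\cdot],\qquad \mathcal G_0=\sum_\beta\mathcal G_\beta,\qquad \mathcal G_\beta=\mathcal B_\beta+\gamma(\mathcal R_\beta-\mathrm{id}),$$
where $\beta$ runs over the blocks. The reset channel $\mathcal R_\beta$ comes from the summand $1$ in $\lambda(n)$. The Lindbladian $\mathcal B_\beta$ contains the loss and all remaining block terms, including the resets at rate $\gamma n^d\mathbf 1_{n>d}$.

### B.1 Moment bounds

Truncate every block at $N_\beta\le n$, with $n\ge2d$. All jump operators preserve this space, and so does $K^z$.

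**Lemma B.1.** *Let $M_\beta=\max(N_\beta,d)$. Then $\langle e^{M_\beta}\rangle_t\le C$, uniformly in $\beta,t,m,n$. As $n\to\infty$, the truncated states converge in trace norm to a solution of (1) with photon scale $O(1)$.*

*Proof.* The operator $K^z$ is supported in $\{N_\beta\le d\}$. Thus it commutes with $M_\beta$, as does the flag decay. Loss cannot increase $M_\beta$, and resets set it to $d$. Hence
$$\mathcal G_\beta^*(e^{M_\beta})\le\gamma\lambda(N_\beta)(e^d-e^{M_\beta})\le-\tfrac\gamma2M_\beta^de^{M_\beta}+C\gamma .$$
A Hermitian matrix is bounded above by the diagonal matrix of its absolute row sums. In the Fock basis this gives
$$i[R,e^{M_\beta}]\le Ce^{M_\beta}\sum_{\beta'}M_{\beta'}^d\le C\sum_{\beta'}M_{\beta'}^de^{M_{\beta'}},$$
where $\beta'$ runs over $\beta$ and its neighbors. The last step uses $e^xy^d\le x^de^x+y^de^y$.

Let $D\ge1$ bound the degree of the block graph, and fix a block $\beta_0$. Put
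$$\Theta(t)=\sum_\beta(2D)^{-\operatorname{dist}(\beta_0,\beta)}\langle e^{M_\beta}\rangle_t .$$
The weights sum to at most $2$, and adjacent weights differ by a factor of at most $2D$. For large $\gamma_0$ we get $\dot\Theta\le-\frac\gamma4\Theta+C\gamma$. Since $\Theta(0)\le2e^d$, the moment bound follows.

For fixed $m$, apply Lemma A.1 to the evolution truncated at $n'>n$. It shows that the truncated states are Cauchy, uniformly on bounded time intervals. By the moment bound they also converge in the norm $\|\Lambda^r\cdot\Lambda^r\|_1$. The limit therefore solves (1) and obeys the same bound.

To undo the displacement on a mode, note that
$$e^{N/4}e^{\alpha b^\dagger-\bar\alpha b}e^{-N/2}=\sum_k\frac1{k!}\big(e^{1/4}\alpha b^\dagger-e^{-1/4}\bar\alpha b\big)^ke^{-N/4},$$
where the $k$-th term has norm at most $C^k/\sqrt{k!}$. So $\langle e^{N_i/2}\rangle\le C$ in the original frame, and Jensen's inequality gives $\bar n=O(1)$. ∎

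We may now work in the finite-dimensional truncated model, provided our bounds do not depend on $n$.

Fix an active block $S$, and let $\Lambda_S$ be the sum of the $M_\beta$ over blocks within distance two of $S$. Define $\|O\|_{(q)}=\|\Lambda_S^{-q}O\Lambda_S^{-q}\|$. For $q\in\{0,d,2d\}$ we have three facts.

- **(N1)** $|\langle O\rangle_t|\le C\|O\|_{(q)}$. This follows from Lemma B.1.
- **(N2)** The maps $e^{u\mathcal B_\beta^*}$, $e^{u\mathcal G_\beta^*}$ and $\mathcal R_\beta^*$ are contractions for $\|\cdot\|_{(q)}$. Indeed, as in the proof above, each such map $\Phi$ is completely positive and satisfies $\Phi(\Lambda_S^{2q})\le\Lambda_S^{2q}$. Cauchy–Schwarz in a Kraus representation gives the claim.
- **(N3)** If $O$ is supported within distance one of $S$, then $\|[R,O]\|_{(q+d)}\le C\Delta\|O\|_{(q)}$. Only $O(1)$ monomials contribute, and each changes $\Lambda_S$ by at most $d$.

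### B.2 Proof of Lemma 4.1

Write $O(u)=e^{u\mathcal G_0^*}(O)$. The vacuum is stationary under $\mathcal G_0$, so Duhamel's formula reads
$$\langle O\rangle_t=\langle O\rangle_0+\int_0^t\big\langle i[R,O(u)]\big\rangle_{t-u}\,du .$$
Apply it once more to the integrand. By (N1)–(N3),
$$\langle O\rangle_t=\int_0^t\operatorname{tr}\Big[O\,e^{u\mathcal G_S}\big(-i[R_S,|0\rangle\langle0|]\big)\Big]du+O(\Delta^2t^2).$$
Here we used that normal-ordered monomials involving an idle mode have zero expectation in its vacuum.

If $\chi$ has exactly $l\ge1$ photons, then $|\chi\rangle\langle0|$ and its adjoint are eigenvectors of $\mathcal G_S$ with eigenvalue $-\frac12(\kappa l+\gamma\lambda(l)+\gamma)$. Only the term $|\chi\rangle\langle0|$ with $l=1$ contributes to the trace, which equals $-iy_1e^{-(\gamma+\kappa/2)u}$. Integrating up to $t=1/\gamma$ proves the lemma. ∎

### B.3 Proof of Proposition 4.2

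**Step 1: resolvent identities.** Let $\sigma=|+\rangle\langle-|$ and $X_0=\sigma\otimes U$. All Hamiltonians and jump operators are diagonal in $z$, so the Heisenberg evolutions preserve operators of the form $\sigma\otimes O$. On these, define $\ell(\sigma\otimes O)=\langle e_0^+|O|e_0^-\rangle$. Then $\mathcal R_S^*=\ell(\cdot)X_0$. Put
$$\mathcal T=\gamma\int_0^\infty e^{-\gamma u}e^{u\mathcal B_S^*}\,du,\qquad X=\mathcal TX_0=\sigma\otimes x .$$
The map $\mathcal T$ is unital and completely positive, so $\|x\|\le1$. The operator $X$ does not depend on $H$. Since $\mathcal B_S$ preserves each truncated space, the operators $X$ for different $n$ are compressions of a single contraction.

From $(\mathcal B_S^*-\gamma)\mathcal T=-\gamma\,\mathrm{id}$ we obtain
$$\mathcal G_S^*(X)=-\gamma\big(1-\ell(X)\big)X_0 .\tag{12}$$
Suppose $\ell(\mathcal TX)\ne0$. For any $F_0=\sigma\otimes O$, define
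$$i\tilde\omega=\frac{\ell(\mathcal TF_0)}{\ell(\mathcal TX)},\qquad Y_0=\gamma^{-1}\mathcal T(F_0-i\tilde\omega X).$$
Then $\ell(Y_0)=0$, and therefore
$$\mathcal G_S^*(Y_0)=i\tilde\omega X-F_0 .\tag{13}$$

**Step 2: trajectories between resets.** For a good state let $\psi_g=(|+\rangle g^++|-\rangle g^-)/\sqrt2$. The good states have disjoint supports and $B$ is diagonal, so the definition of $K^z$ gives
$$\big(-iK^z-\tfrac12B\big)g^z=-\tfrac12\langle g^z|B|g^z\rangle\,g^z .$$
The eigenvalue does not depend on $z$. The resets in $\mathcal B_S$ annihilate good states. Hence $\psi_g$ is an eigenvector of the no-jump evolution of $\mathcal B_S$.

A flag decay sends $e_k^z$ to $|p-1-k,2\rangle$. A loss sends $e_k^z$ to $e_{k+1}^z$ for $k\le p-2$, and $|l,2\rangle$ to $|l-1,2\rangle$. All these amplitudes are independent of $z$. So a trajectory starting at $\psi_{e_0}$ stays among the $\psi_g$ until a photon is lost from $e_{p-1}$. We call this loss *fatal*.

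Let $p\ge2$. The loss rate is $O(\kappa\theta^2)$ in $e_0$ and in $e_{p-1}$, and $O(\kappa)$ in the other $e_k$. In $e_1,\dots,e_{p-1}$ the flag decays at rate at least $\nu/(1+p)$, and after that no fatal loss can occur. The probability of a fatal loss by time $u$ is thus at most
$$Cu\,\kappa\theta^4(\kappa/\nu)^{p-1}=Cu\,\Gamma_p\theta^{p+3}.$$
The same bound holds for $p=1$, where the loss rate in $e_0$ is at most $\kappa\theta^4$.

Put $\phi=\Gamma_p\theta^{p+3}/\gamma$, so that $\phi\le\kappa/\gamma$. We have $\ell(\mathcal T\,\cdot)=2\operatorname{tr}[\tau\,\cdot]$, where $\tau$ is the state reached from $\psi_{e_0}$ after an exponential time of mean $1/\gamma$. By the above,
$$\tau=\sum_g\pi_g|\psi_g\rangle\langle\psi_g|+\tau',\qquad\tau'\ge0,\quad\operatorname{tr}\tau'=O(\phi),\tag{14}$$
and $\tau'$ is supported in $\{N_S\le d\}$. No trajectory returns to $e_0$ before a fatal loss, so $\pi_{e_0}=\gamma/(\gamma+\langle e_0^z|B|e_0^z\rangle)\ge c$.

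Since $2\langle\psi_g|X_0|\psi_g\rangle=1$, we get $\ell(X)=1+O(\phi)$. The map $\mathcal T^2$ corresponds to a random time of mean $2/\gamma$, so likewise $\ell(\mathcal TX)=1+O(\phi)$.

**Step 3: the frequency.** By (14), the last estimate says that $\sum_g\pi_g\langle g^+|x|g^-\rangle=1+O(\phi)$. As $x$ is a contraction, it follows that
$$\sum_g\pi_g\big(\|xg^--g^+\|^2+\|x^\dagger g^+-g^-\|^2\big)=O(\phi).$$
Take $F_0=i[R_S,X]$. On $\{N_S\le d\}$ the operator $R_S$ has norm $O(\Delta)$. So (14) and Cauchy–Schwarz give
$$\ell(\mathcal TF_0)=i\sum_g\pi_g\big(\langle g^+|R_S|g^+\rangle-\langle g^-|R_S|g^-\rangle\big)+O(\Delta\sqrt\phi).$$
By (6), $\tilde\omega=\omega+O(\Delta\sqrt\phi)$, where $\omega=a\theta^2\operatorname{Re}y_p$ and $a=4\pi_{e_0}/(1+\theta^2+\theta^4)$. Also $\|Y_0\|_{(d)}=O(\Delta/\gamma)$ by (N2).

**Step 4: the neighbors.** Let $F=i[R,X]$. For an idle block, $\mathcal R_\beta^*$ is the vacuum expectation and $\mathcal B_\beta$ annihilates the vacuum state. Therefore
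$$e^{u\mathcal G_\beta^*}=e^{-\gamma u}e^{u\mathcal B_\beta^*}+(1-e^{-\gamma u})\mathcal R_\beta^* .$$
Taking vacuum expectations on all neighbors of $S$ maps $F$ to $F_0$, and so annihilates $F-F_0$. Expanding the product over these $O(1)$ neighbors and using (N2) and (N3), we obtain
$$\|e^{u\mathcal G_0^*}(F-F_0)\|_{(d)}\le C\Delta e^{-\gamma u}.$$
Thus $Y_1=\int_0^\infty e^{u\mathcal G_0^*}(F-F_0)\,du$ satisfies $\mathcal G_0^*(Y_1)=F_0-F$ and $\|Y_1\|_{(d)}=O(\Delta/\gamma)$.

**Step 5: conclusion.** The operator $Y=Y_0+Y_1$ is supported within distance one of $S$. By (13) and Step 4,
$$\mathcal G^*(X+Y)-i\omega(X+Y)=\mathcal G_S^*(X)+i(\tilde\omega-\omega)X-i\omega Y+i[R,Y].$$
By (12), Steps 2 and 3, and (N3), the right side has $\|\cdot\|_{(2d)}$-norm
$$O\big(\gamma\phi+\Delta\sqrt\phi+\Delta^2/\gamma\big)=O\big(\gamma\phi+\Delta^2/\gamma\big).$$
Take expectations using (N1) and integrate, recalling that $\omega$ is real:
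$$\langle X+Y\rangle_t=e^{i\omega t}\langle X+Y\rangle_0+O\big(t(\gamma\phi+\Delta^2/\gamma)\big).$$
Finally $2\langle X\rangle_0=\ell(X)=1+O(\kappa/\gamma)$, and $\langle Y\rangle_t=O(\Delta/\gamma)$ for all $t$. ∎

## C Heisenberg scaling under general Markovian noise

We prove Theorem 2.4(b). Constants now depend on $V$ and the $L_a$. Again it suffices to use controls of norm $O(\gamma)$. Assume first that $p<\infty$.

**The code.** We apply the construction of [7] to $\mathfrak S_{p-1}$. The Hilbert–Schmidt component of $V$ orthogonal to $\mathfrak S_{p-1}$ is nonzero, Hermitian and traceless. It is thus a positive multiple of a difference $\rho^+-\rho^-$ of states. Let $e_0^\pm$ be purifications of these states. Then
$$\omega_0:=\langle e_0^+|V|e_0^+\rangle-\langle e_0^-|V|e_0^-\rangle>0 .$$
The two families $(L_we_0^\pm)_{|w|\le p-1}$ have the same Gram matrix. So there is a unitary $U$ with $UL_we_0^-=L_we_0^+$ for $|w|\le p-1$.

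**The control.** Let $E_l^z=\operatorname{span}\{L_we_0^z:|w|\le l\}$, with $E_{-1}^z=0$. For $l\le p-2$ let $Q_l^z$ project onto $E_l^z\ominus E_{l-1}^z$, and let $Q_{p-1}^z$ project onto $(E_{p-2}^z)^\perp$. With $B=\kappa\sum_aL_a^\dagger L_a$, set
$$K^z=\frac i2\sum_{l<l'}\big(Q_{l'}^zBQ_l^z-Q_l^zBQ_{l'}^z\big).$$
Let $\mathcal B$ consist of the noise and the Hamiltonian $\sum_z|z\rangle\langle z|\otimes K^z$, so that $\|\mathcal B^*\|=O(\kappa)$. Add $\gamma(\mathcal R-\mathrm{id})$, where $\mathcal R$ has Kraus operators $\sum_z|z\rangle\langle z|\otimes|e_0^z\rangle\langle x|U^z$, with $x$ running over an orthonormal basis. Step 1 of Appendix B.3 applies without change. Start in $(|+\rangle e_0^++|-\rangle e_0^-)/\sqrt2$.

**The dephasing rate.** The no-jump generator of $\mathcal B$ is
$$-iK^z-\tfrac12B=-\tfrac12\sum_lQ_l^zBQ_l^z-\sum_{l<l'}Q_l^zBQ_{l'}^z .$$
It preserves $E_l^z$ for each $l\le p-2$. On $E_{p-2}^-$ we have $UL_a=L_aU$. Hence $U$ intertwines the compressions of $B$ to $E_{p-2}^\mp$, and so also the two no-jump generators on these spaces.

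Every trajectory of $\mathcal B$ therefore has $2\langle X_0\rangle=1$ up to and including its $(p-1)$-th jump. That jump occurs before time $u$ with probability $O((\kappa u)^{p-1})$, and afterwards $\langle X_0\rangle$ changes by $O(\kappa u)$. So $\ell(e^{u\mathcal B^*}X_0)=1+O((\kappa u)^p)$, which gives
$$\gamma\,|1-\ell(X)|=O(\Gamma_p).$$
If $V$ has infinite order, use the same construction with a finite $p$ so large that words of length at most $p-2$ span all words. Then $E_{p-2}^z$ is invariant under the jumps as well, and $\ell(X)=1$.

**The signal.** Apply (13) with $F_0=i[V,X]$. Since $\mathcal T=\mathrm{id}+O(\kappa/\gamma)$, we have $\tilde\omega=\omega_0+O(\kappa/\gamma)$ and $\|Y_0\|=O(1/\gamma)$. By (12) and (13),
$$\frac d{dt}\langle X+hY_0\rangle=-\gamma(1-\ell(X))\langle X_0\rangle+ih\tilde\omega\langle X\rangle+ih^2\langle[V,Y_0]\rangle .$$
At $h=0$ this gives $2\langle X\rangle_t=1+O(\Gamma_p/\gamma+\Gamma_pt)$. Now differentiate in $h$ at $h=0$ and use $|\partial_h\langle X_0\rangle_t|\le2\|V\|t$. We obtain
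$$\partial_h\langle X\rangle_T=\frac{i\omega_0T}2+O\Big(\frac{\kappa T}\gamma+\Gamma_pT^2+\frac1\gamma\Big).$$
Under the hypotheses of Theorem 2.4(b), its modulus is at least $\omega_0T/4$. The Fisher information of a $\pm1$-valued outcome is at least the squared derivative of its mean. Hence one of the measurements defined by $X+X^\dagger$ and $i(X^\dagger-X)$ has Fisher information at least $cT^2$. ∎
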